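\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Shallow ReLU networks outside a set of small measure]{Every piecewise linear function is a shallow ReLU neural network outside a set of small measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Many continuous piecewise linear functions, such as the maximum of three numbers, are not computed by any ReLU network with one hidden layer, even one of infinite width and finite cost.
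We prove that the obstruction can be confined to a set of arbitrarily small measure.
For every piecewise linear function and every input distribution, some finite network with one hidden layer returns the exact value of the function with probability as close to one as desired.
We characterize the Borel functions with this property and bound the width.
The construction iterates a Besicovitch family of slabs with signs.
We also show that with two hidden layers, infinite width can strictly lower the cost of a piecewise linear function.
\end{abstract}
\maketitle

\section{Introduction}
Let $\sigma(t)=\max\{0,t\}$ be the rectified linear unit (ReLU).
A shallow network of width $N$ on $\R^n$ is a function
\begin{equation}\label{finite}
g(x)=c_0+\sum_{i=1}^N c_i\,\sigma(a_i\cdot x-b_i),
\end{equation}
where the $a_i$ are unit vectors and $b_i,c_i\in\R$.
Its cost is $\sum_{i\ge1}|c_i|$.
Replacing the sum by an integral against a finite signed measure gives the infinite width networks of finite cost \cite{Ongie,McCarty}.

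Shallow networks approximate every continuous function uniformly on compact sets \cite{Leshno}, but exact representation is much more restrictive.
The functions computed by deep ReLU networks are the continuous finitely piecewise linear functions \cite{Arora}, and Brunck, Hertrich, Rue{\ss}, Stade and Yehudayoff recently showed that two hidden layers suffice for all of them \cite{Brunck}.
One hidden layer does not suffice, even for $\max\{0,x_1,x_2\}$ \cite{MB}.
Ongie et al.\ conjectured that infinite width does not help \cite{Ongie}, and McCarty proved this.

\begin{theorem*}[McCarty, \cite{McCarty}]
A continuous finitely piecewise linear function on $\R^n$ that has an infinite width shallow representation of finite cost is of the form \eqref{finite}.
\end{theorem*}

These negative results ask for equality at every point.
In learning problems the inputs are drawn from a distribution, so it is natural to ask whether the obstruction survives when a set of small probability is ignored.
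Earlier constructions that are exact off a small set use two hidden layers; see Jin \cite{Jin} for finite element functions and Safran, Reichman and Valiant \cite{SRV} for the maximum.
For one hidden layer there is an evident difficulty.
Every crease of \eqref{finite} is an entire hyperplane, so a neuron added to correct the function in one place creates a crease everywhere else along that hyperplane.
Our main result is that one hidden layer nevertheless suffices.

\begin{theorem*}
Let $f:\R^n\to\R$ be a continuous countably piecewise linear function, let $\mu$ be a finite Borel measure on $\R^n$, and let $\eps>0$.
Then there is a finite width shallow network $g$ with
\[
\mu\{x : g(x)\neq f(x)\}<\eps .
\]
\end{theorem*}

In particular, a ReLU network of any depth agrees exactly with a shallow network on all but an arbitrarily small fraction of any input distribution.
Theorem~\ref{main} is more precise.
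It characterizes the Borel functions for which the conclusion holds.
For finitely piecewise linear $f$ and Lebesgue measure on a compact set, it gives width at most $\exp(C\eps^{-p})$, where $p$ depends only on $n$.

The geometric input comes from the Kakeya problem.
Besicovitch showed that thin strips can be disjoint in one region and overlap almost completely in another \cite{Besicovitch}.
Lemma~\ref{perron} is a projective variant of the explicit form of this construction used by Keich \cite{Keich}.
The closest earlier results known to us are Davies's theorem, that a measurable plane set can be covered by lines without increasing its measure \cite{Davies}, and Falconer's construction of sets with prescribed projections \cite{Falconer}.
Those theorems prescribe which points are covered.
A network adds its neurons, so we must also prescribe how many times each point is covered.
We do this by an iteration with signs.

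A second natural extension of McCarty's theorem is to deeper networks.
By \cite{Brunck}, every continuous finitely piecewise linear function has a finite width representation with two hidden layers, so the remaining question is whether infinite width can lower the cost.
Theorem~\ref{gap} shows that it can, for the path norm of E and Wojtowytsch \cite{EW}.

The results have limitations.
The main theorem says nothing about the size of $g-f$ on the exceptional set, and we do not know whether exponential width is necessary.
In Theorem~\ref{gap} the ratio of the two costs that we obtain is only slightly larger than one.

\subsection{Notation}
The Lebesgue measure of a set $E$, in the appropriate dimension, is $|E|$.
The indicator of $E$ is $\one_E$, and $\one[\,\cdot\,]$ is the indicator of a condition.
The measure $\mu$ is always nonnegative.
By homogeneity of $\sigma$, a linear combination of $N$ functions $\sigma(h)$ with $h$ affine is a shallow network of width at most $N$.

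\section{Preliminaries}
\begin{definition}
A continuous function on $\R^n$ is \textbf{countably (finitely) piecewise linear} if it is affine on each member of some countable (finite) cover of $\R^n$ by closed convex polyhedra.
A Borel function $f$ is \textbf{$\mu$-countably affine} if there are affine functions $\ell_1,\ell_2,\dots$ such that, for $\mu$-almost every $x$, we have $f(x)=\ell_i(x)$ for some $i$.
\end{definition}

\begin{remark}
A countably piecewise linear function is $\mu$-countably affine for every $\mu$.
\end{remark}

The plan is to represent the indicator of each piece first and to multiply by the affine function on that piece afterwards.
The indicators are built with one auxiliary variable $u$, which is fixed at the end.

\begin{definition}
A \textbf{step network} with $N$ terms is a function $\sum_{j=1}^N c_j\one[h_j\ge0]$ with each $h_j$ affine.
A \textbf{slab} of \textbf{width} $w>0$ in $\R^n\times\R$ is a set
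\[
\{(x,u): 0\le u-\ell(x)<w\},\qquad \ell \text{ affine}.
\]
A \textbf{slab sum} of \textbf{size} $N$ is an expression $\Phi=\sum_{j=1}^N\pm\one_{S_j}$ in which the $S_j$ are slabs.
Its \textbf{total width} is the sum of the widths of the $S_j$.
\end{definition}

\begin{remark}
For fixed $u$, the function $\Phi(\cdot,u)$ is a step network with $2N$ terms.
\end{remark}

Multiplication by affine functions is handled by a standard pair of neurons.

\begin{lemma}\label{gate}
Let $K\subseteq\R^n$ be compact, let $\mu$ be a finite Borel measure on $K$, and let $\ell_j,h_j$ be affine for $1\le j\le N$.
For every $\eps>0$, some shallow network of width at most $2N$ equals $\sum_j\ell_j\one[h_j\ge0]$ on $K$ outside a set of $\mu$-measure less than $\eps$.
\end{lemma}
\begin{proof}
Choose $M>0$ with $|\ell_j|\le M$ on $K$ for all $j$.
For $\delta>0$ put $p_j=M(1+h_j/\delta)$.
On $K$, the function $\sigma(p_j+\ell_j)-\sigma(p_j)$ equals $\ell_j$ where $h_j\ge0$ and equals $0$ where $h_j\le-2\delta$.
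The sets $\{-2\delta<h_j<0\}$ decrease to the empty set as $\delta\to0$.
\end{proof}

\section{Constructing a Square from Slabs}
In this section we work in the plane with coordinates $(t,u)$.
The goal is a slab sum that equals the indicator of the unit square outside a small set.
We begin with slabs that are disjoint above $[0,1]$ and have a small union on both sides of a slightly longer interval.

\begin{lemma}\label{perron}
For every integer $k\ge1$ there are $4^k$ slabs of total width $1/5$ with the following properties.
\begin{enumerate}
\item For $t\in[0,1]$, their vertical sections at $t$ are disjoint subsets of $[0,5)$, and the order of these sections does not depend on $t$.
\item For $t\notin(-\frac14,\frac54)$, the union of their vertical sections at $t$ has length at most $16|t|/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le j\le 2k$ let
\[
v_j=4-\frac{24}{5}\cdot\frac{\min\{j,k\}}{k},\qquad h_j(t)=1+v_jt .
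\]
The $v_j$ decrease from $v_0=4$ to $v_k=\dots=v_{2k}=-4/5$ in steps smaller than $5/k$.
For $\omega\in\{0,1\}^{2k}$ put
\[
\ell_\omega(t)=\sum_{j=1}^{2k}\omega_j2^{-j}h_j(t),\qquad
S_\omega=\{(t,u):0\le u-\ell_\omega(t)<4^{-k}/5\}.
\]

Let $t\in[0,1]$.
Then $5\ge h_1(t)\ge\dots\ge h_{2k}(t)\ge1/5$.
Suppose $\omega'$ is the lexicographic successor of $\omega$, and the two first differ at position $j$.
Then
\[
\ell_{\omega'}(t)-\ell_\omega(t)=2^{-j}h_j(t)-\sum_{i=j+1}^{2k}2^{-i}h_i(t)\ge4^{-k}h_j(t)\ge 4^{-k}/5 .
\]
Moreover $0\le\ell_\omega(t)\le5(1-4^{-k})$ for every $\omega$.
This proves (1).

Now let $t\notin(-\frac14,\frac54)$.
Then $v=-1/t$ lies in $[-\frac45,4]$, so $|v_j-v|\le5/k$ for some $0\le j\le k$.
Since $h_i(t)=t(v_i-v)$,
\[
\sum_{i=j+1}^{2k}2^{-i}|h_i(t)|\le\frac{5|t|}{k}\sum_{i>j}2^{-i}(i-j+1)=\frac{15|t|}{k}\,2^{-j}.
\]
Hence the sections of all slabs with given $\omega_1,\dots,\omega_j$ lie in one interval of length $15|t|2^{-j}/k+4^{-k}/5$.
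There are $2^j\le2^k$ choices of $\omega_1,\dots,\omega_j$.
The union therefore has length at most $15|t|/k+2^{-k}/5$, and $2^{-k}/5\le1/(4k)\le|t|/k$.
\end{proof}

The lemma gives no information above $(-\frac14,0)$ and $(1,\frac54)$.
There we will subtract the slabs again.
These two intervals together are shorter than $[0,1]$, so the area to be subtracted is smaller than the area that was covered.
This is what makes the iteration converge.

\begin{definition}
A \textbf{trapezoid} is a nonempty set
\[
Z=\{(t,u):t\in J,\ p(t)\le u<q(t)\},
\]
where $J=[\alpha,\beta)\subseteq[0,1)$ and $p,q$ are affine with $p\le q$ on $J$.
Its \textbf{length} is $|J|$.
\end{definition}

\begin{lemma}\label{step}
Let $Z$ be a trapezoid of length $L$, let $R\ge1$, and let $k\ge1$ be an integer.
There are $4^k$ slabs $S_\omega$ of total width at most $|Z|/L$, and at most $4^{k+1}$ trapezoids $Z_i$ of length at least $L/12$, such that $\sum_i|Z_i|=\frac{149}{150}|Z|$ and
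\begin{equation}\label{onestep}
\one_Z=\sum_\omega\one_{S_\omega}+\sum_i\pm\one_{Z_i}
\end{equation}
on $[-R,R]\times\R$ outside a set of area at most $40R^2|Z|/(kL^2)$.
\end{lemma}
\begin{proof}
The height $q-p$ equals $H=|Z|/L$ at the midpoint of $J$, so it is at least $H$ on one half $J'$ of $J$.
Let $t'$ be the increasing affine function of $t$ that maps $J'$ onto $[-\frac14,\frac54)$, and let $u'=5(u-p(t))/H$.
This change of coordinates preserves slabs and ratios of areas.
In the new coordinates $Z$ has length $3$ and area $15$, and it contains $[-\frac14,\frac54)\times[0,5)$.

Take the slabs of Lemma~\ref{perron} in the coordinates $(t',u')$.
In the original coordinates their total width is $H/25$.
Take the following trapezoids, omitting empty ones.
\begin{enumerate}
\item With sign $+$, the $4^k+1$ pieces of $Z$ above $0\le t'<1$ that lie below, between, and above the slabs.
\item With sign $+$, the two pieces $Z\cap\{t'<0\}$ and $Z\cap\{t'\ge1\}$.
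\item With sign $-$, the $2\cdot4^k$ pieces of the slabs above $-\frac14\le t'<0$ and above $1\le t'<\frac54$.
\end{enumerate}
There are at most $3\cdot4^k+3\le4^{k+1}$ of them.
In the new coordinates each has length at least $1/4$, and their total area is
\[
15-\frac15+\frac12\cdot\frac15=\frac{149}{150}\cdot15 .
\]

Equation \eqref{onestep} can fail only at points of $\bigcup_\omega S_\omega$ with $t'\notin[-\frac14,\frac54)$.
If $|t|\le R$, then $|t'|\le3(R+1)/L\le6R/L$.
By Lemma~\ref{perron}, the area of the exceptional set in the new coordinates is at most
\[
\int_{-6R/L}^{6R/L}\frac{16|t'|}{k}\,dt'=\frac{576R^2}{kL^2}\le\frac{40R^2}{kL^2}\cdot15 .\qedhere
\]
\end{proof}

\begin{proposition}\label{square}
There is an absolute constant $A>0$ with the following property.
For $R\ge1$ and $0<\eta\le1/2$, there is a slab sum of size at most $\exp(R^2\eta^{-A})$ and total width at most $\eta^{-A}$ that equals $\one_{[0,1)^2}$ on $[-R,R]\times\R$ outside a set of area at most $\eta$.
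\end{proposition}
\begin{proof}
Put
\[
I=\lceil150\log(2/\eta)\rceil,\qquad k=\lceil2R^2\,144^I/\eta\rceil .
\]
Let generation $0$ consist of the trapezoid $[0,1)^2$ with sign $+$.
To form generation $i+1$, apply Lemma~\ref{step} to every trapezoid of generation $i$, multiplying \eqref{onestep} by the sign of that trapezoid.
Generation $i$ has at most $4^{(k+1)i}$ trapezoids.
Each has length at least $12^{-i}$, and their areas sum to $(149/150)^i\le1$.

Let $\Phi$ be the signed sum of all slabs produced from generations $0,\dots,I-1$.
Then $\Phi=\one_{[0,1)^2}$ on $[-R,R]\times\R$ outside the trapezoids of generation $I$ and the exceptional sets of the lemma.
These have total area at most
\[
\Bigl(\frac{149}{150}\Bigr)^I+\sum_{i<I}\frac{40R^2\,144^i}{k}\le\frac\eta2+\frac{R^2\,144^I}{k}\le\eta .
\]
The size of $\Phi$ is at most $\sum_{i<I}4^{(k+1)i+k}\le4^{(k+1)I}$, and its total width is at most $\sum_{i<I}12^i\le12^I$.
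Since $I=O(\log(1/\eta))$, the stated bounds follow.
\end{proof}

\section{Proof of Main Theorem}
We first pass from the square to a polyhedron by imposing its inequalities one pair at a time.
The error made at each stage is proportional to the total width, not to the number of slabs.
This keeps the size singly exponential.

\begin{lemma}\label{polyhedron}
Let $K\subseteq\R^n$ be compact, let $t_1,\dots,t_m$ be nonconstant affine functions, and let
\[
P=\{x:0\le t_i(x)<1\text{ for all }i\}.
\]
There is a constant $C$ such that, for $0<\eta\le1/2$, some step network with at most $\exp(C\eta^{-(1+A)^m})$ terms equals $\one_P$ on $K$ outside a set of Lebesgue measure at most $C\eta$.
\end{lemma}
\begin{proof}
Choose $R\ge1$ with $|t_i|\le R$ on $K$ for all $i$.
Since the $t_i$ are nonconstant, there is a $D$ such that $|\{x\in K:t_i(x)\in B\}|\le D|B|$ for all $i$ and all Borel sets $B\subseteq\R$.
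Put $\eta_i=\eta^{(1+A)^{i-1}}$.
Let $\Psi_i$ be the planar slab sum given by Proposition~\ref{square} for $R$ and $\eta_i$.

For a slab $S=\{0\le u-\ell(x)<w\}$ in $\R^n\times\R$, define
\[
\Psi_i^S(x,u)=\Psi_i\Bigl(t_i(x),\frac{u-\ell(x)}{w}\Bigr).
\]
This is a slab sum of the same size as $\Psi_i$, with total width at most $w\eta_i^{-A}$.
By Fubini's theorem it equals $\one_S\cdot\one[0\le t_i<1]$ on $K\times\R$ outside a set of measure at most $Dw\eta_i$.

Let $\Phi_0=\one[0\le u<1]$, and obtain $\Phi_i$ from $\Phi_{i-1}$ by replacing every term $\pm\one_S$ with $\pm\Psi_i^S$.
The total width of $\Phi_{i-1}$ is at most $\prod_{j<i}\eta_j^{-A}=\eta/\eta_i$.
Hence $\Phi_i=\Phi_{i-1}\cdot\one[0\le t_i<1]$ on $K\times\R$ outside a set of measure at most $D\eta$.
It follows that
\[
\Phi_m(x,u)=\one_P(x)\,\one[0\le u<1]
\]
on $K\times\R$ outside a set of measure at most $mD\eta$.
For some $u\in[0,1)$, the section of this set at $u$ has measure at most $mD\eta$.
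The size of $\Phi_m$ is at most $\exp(mR^2\eta^{-(1+A)^m})$, so $\Phi_m(\cdot,u)$ is the required step network.
\end{proof}

\begin{theorem}\label{main}
Let $\mu$ be a finite Borel measure on $\R^n$ and let $f:\R^n\to\R$ be Borel.
The following are equivalent.
\begin{enumerate}
\item For every $\eps>0$ there is a finite width shallow network $g$ with $\mu\{g\ne f\}<\eps$.
\item The function $f$ is $\mu$-countably affine.
\end{enumerate}
If $f$ is continuous finitely piecewise linear and $\mu$ is Lebesgue measure on a compact set $K$, then for $0<\eps<1$ the width of $g$ can be taken to be at most $\exp(C\eps^{-p})$.
Here $p$ depends only on $n$, and $C$ depends only on $f$ and $K$.
\end{theorem}
\begin{proof}
We prove the two implications and then the bound on the width.

\medskip\noindent\textbf{Necessity.}
Assume (1), and choose $g_j$ with $\mu\{g_j\ne f\}<1/j$.
For $\mu$-almost every $x$ there is a $j$ with $f(x)=g_j(x)$.
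Each $g_j$ has finitely many affine pieces, so (2) holds.

\medskip\noindent\textbf{Reduction to a Grid.}
Assume (2) and fix $\eps>0$.
By inner regularity there are disjoint compact sets $K_1,\dots,K_r$ and affine functions $\ell_1,\dots,\ell_r$ such that $f=\ell_i$ on $K_i$, and such that $K=\bigcup_iK_i$ satisfies $\mu(\R^n\setminus K)<\eps/3$.
After a dilation of $\R^n$, no unit cube meets two different $K_i$.

Let $\mathcal Z$ be the finite set of $z\in\Z^n$ for which $z+[0,2)^n$ meets $K$.
For every $y\in[0,1)^n$, the cubes $y+z+[0,1)^n$ with $z\in\mathcal Z$ are disjoint and cover $K$.
Put $\ell_{y,z}=\ell_i$ if the cube $y+z+[0,1)^n$ meets $K_i$, and put $\ell_{y,z}=0$ if it misses $K$.
Then
\begin{equation}\label{grid}
f(x)=\sum_{z\in\mathcal Z}\ell_{y,z}(x)\,\one_{[0,1)^n}(x-y-z)\qquad(x\in K).
\end{equation}

\medskip\noindent\textbf{Averaging over Translations.}
Let $K'$ be a compact set containing $x-y-z$ for all $x\in K$, $y\in[0,1)^n$, and $z\in\mathcal Z$.
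Given $\eta>0$, Lemma~\ref{polyhedron} provides a step network $s$ that equals $\one_{[0,1)^n}$ on $K'$ outside a Borel set $E$ with $|E|\le\eta$.
Let
\[
E_y=\{x\in K:x-y-z\in E\text{ for some }z\in\mathcal Z\}.
\]
By Fubini's theorem,
\[
\int_{[0,1)^n}\mu(E_y)\,dy\le(\#\mathcal Z)\,\eta\,\mu(K).
\]
For small $\eta$ we can therefore fix $y$ with $\mu(E_y)<\eps/3$.
By \eqref{grid}, the function
\[
\sum_{z\in\mathcal Z}\ell_{y,z}(x)\,s(x-y-z)
\]
equals $f$ on $K\setminus E_y$.
It has the form treated in Lemma~\ref{gate}, so it equals a shallow network on $K$ outside a set of $\mu$-measure less than $\eps/3$.
This proves (1).

\medskip\noindent\textbf{Bound on the Width.}
Now let $f$ be finitely piecewise linear and let $K$ be the given compact set.
Cut a cube containing $K$ by all the hyperplanes that define the polyhedra of $f$, and triangulate the resulting cells.
This gives finitely many simplices $P_j$ and affine functions $\ell_j$ with $f=\sum_j\ell_j\one_{P_j}$ almost everywhere on $K$.
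Apart from its vertices, each simplex is a set of the kind in Lemma~\ref{polyhedron}, with $m=n+1$ and with the barycentric coordinates as the $t_i$.
Apply that lemma to each simplex, with $\eta$ a small constant multiple of $\eps$, and then apply Lemma~\ref{gate}.
This gives the bound with $p=(1+A)^{n+1}$.
\end{proof}

The same argument applies to threshold units and to powers of the ReLU.
For an integer $k\ge0$, let $\sigma_k(t)=t^k\one[t\ge0]$, with $\sigma_0(t)=\one[t\ge0]$.

\begin{corollary}
Let $\mu$ be a finite Borel measure on $\R^n$.
Suppose that, at $\mu$-almost every point, the Borel function $f$ agrees with a member of a fixed countable family of polynomials of degree at most $k$.
Then for every $\eps>0$ some finite sum $\sum_ic_i\sigma_k(h_i)$, with each $h_i$ affine, equals $f$ outside a set of $\mu$-measure less than $\eps$.
\end{corollary}
\begin{proof}
Only Lemma~\ref{gate} has to be replaced.
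Let $h$ be affine, let $q$ be a polynomial of degree at most $k$, and let $\delta>0$.
The affine functions $h'$ with $|h'-h-\delta|<\delta$ on $K$ form a nonempty open set.
A linear functional that vanishes on their $k$-th powers vanishes on the $k$-th powers of all affine functions, and these span the polynomials of degree at most $k$.
Hence $q=\sum_ic_i(h_i')^k$ with every $h_i'$ in that open set.
On $K$, the sum $\sum_ic_i\sigma_k(h_i')$ equals $q$ where $h\ge0$ and equals $0$ where $h\le-2\delta$.
\end{proof}

\begin{remark}
By McCarty's theorem, the exceptional set in Theorem~\ref{main} cannot in general be removed, even by passing to infinite width with finite cost.
If $\mu$ has full support, two continuous functions that agree $\mu$-almost everywhere are equal, and $\max\{0,x_1,x_2\}$ is then a counterexample.
\end{remark}

\section{Infinite Width with Two Hidden Layers}
The path norm of $g=\sum_jc_j\sigma(w_j\cdot x+b_j)$ is $\sum_j|c_j|(\|w_j\|_1+|b_j|)$.
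A network with two hidden layers has the form $\sum_id_i\sigma(g_i)$ with each $g_i$ shallow, and its path norm is the sum of $|d_i|$ times the path norm of $g_i$.
Constants are included as multiples of $\sigma(1)$.

For a function $f$ on a cube $[-1,1]^n$ and $L\in\{1,2\}$, let $C_L(f)$ be the infimum of the path norms of finite networks with $L$ hidden layers that equal $f$.
Let $\overline C_L(f)$ be the infimum of all $M$ such that $f$ is a uniform limit of finite networks with $L$ hidden layers and path norm at most $M$.
This is the infinite width cost studied in \cite{EW}.
Clearly $\overline C_L\le C_L$.

\begin{theorem}\label{gap}
There is a continuous finitely piecewise linear function $f$ on $[-1,1]^3$ with $\overline C_2(f)<C_2(f)<\infty$.
\end{theorem}

A finite shallow network on the plane is determined on a disc by its values on a surrounding annulus.
An infinite width network is not, since it can be a smooth bump.
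We hide the curved part of such a bump where the second ReLU vanishes.
Let $Q=[-1,1]^2$ and $U=\{x\in\R^2:\frac12<\|x\|_2<1\}$.

\begin{lemma}\label{annulus}
There are a linear functional $\Pi$ on the continuous finitely piecewise linear functions on $Q$, and one such function $\varphi$ with $0\le\varphi\le6$, that satisfy the following.
\begin{enumerate}
\item $\Pi(F)$ depends only on the values of $F$ on $U\cup\{0\}$, and $\Pi$ vanishes on finite shallow networks.
\item If $g$ is a shallow network of path norm $r$, then $|\Pi(\sigma(g))|\le30r$.
\item $\Pi(\varphi)=1$, and $\varphi\ge1$ on $U\cup\{0\}$.
\item $\varphi=\sigma(H)$ for some $H$ with $\overline C_1(H)<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi_0(F)$ be the mean of $F$ over $U$ minus $F(0)$.
This functional vanishes on affine functions.
For a line $L=\{a\cdot x=d\}$ with $\|a\|_2=1$ and $0\le d<1$, put
\[
\omega(L)=\frac{\Pi_0(\sigma(a\cdot x-d))}{\operatorname{length}(L\cap U)} .
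\]
The numerator lies in $[0,1-d]$ and the denominator is at least $(1-d)/2$, so $0\le\omega\le2$.
Define
\[
\Pi(F)=\Pi_0(F)-\sum_e\omega(L_e)\,j_e\operatorname{length}(e\cap U).
\]
The sum runs over the edges $e$ that meet $U$ in a polygonal subdivision for $F$.
Here $L_e$ is the line through $e$, and $j_e$ is the jump of the normal derivative of $F$ across $e$, counted as positive when $F$ is convex there.
The value is unchanged by refining the subdivision, so $\Pi$ is linear.
By construction it vanishes on every single neuron, which gives (1).

For (2), write $g=p-q$ with $p,q$ convex, piecewise linear, and $r$-Lipschitz.
Then $\sigma(g)=\max\{p,q\}-q$.
For a convex $r$-Lipschitz piecewise linear function, the divergence theorem on the unit disc gives $\sum_ej_e\operatorname{length}(e\cap U)\le2\pi r$.
Also $0\le\sigma(g)\le r$ on $Q$.
Thus $|\Pi(\sigma(g))|\le r+8\pi r\le30r$.

Let $\psi$ be the even function with $\psi(0)=1$, $\psi(\frac18)=-2$, and $\psi(t)=3$ for $t\ge\frac14$, which is affine on $[0,\frac18]$ and on $[\frac18,\frac14]$.
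The shallow network $G(x)=\psi(x_1)+\psi(x_2)$ satisfies $G(0)=2$ and $G\ge1$ on $U$.
It also satisfies $G\le-1$ on the boundary of $B=[-\frac18,\frac18]^2$.
Choose a smooth $s\ge0$, supported in the interior of $B$, with $s=1$ on $B\cap\{G\ge0\}$.
Put $H=G-s$ and $\varphi=\sigma(H)$.
Then $\varphi=\sigma(G-1)$ on $B$ and $\varphi=\sigma(G)$ elsewhere, so $\varphi$ is finitely piecewise linear.
Since $\varphi=G$ on $U$ and $\varphi(0)=G(0)-1$, we have $\Pi(\varphi)=\Pi(G)+1=1$.
Finally, smooth compactly supported functions have finite infinite width cost \cite{Ongie}, so $\overline C_1(H)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Write points of the cube as $(x,u)\in Q\times[-1,1]$.
For $0<\eps<1/6$ let
\[
f_\eps(x,u)=\sigma\bigl(\eps\varphi(x)-\sigma(u)\bigr),\qquad M=\inf\{\overline C_1(H):\sigma(H)=\varphi\}<\infty .
\]
We have $C_2(f_\eps)<\infty$ by \cite{Brunck}.
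Whenever $\sigma(H)=\varphi$, we also have $f_\eps=\sigma(\eps H-\sigma(u))$.
Hence
\begin{equation}\label{upper}
\overline C_2(f_\eps)\le1+\eps M .
\end{equation}

\medskip\noindent\textbf{A Separating Functional.}
Let $P=\{\varphi>0\}$.
By Lemma~\ref{annulus}, $\varphi$ is not affine on $P$.
As $\varphi$ has finitely many pieces, there is a $\theta<1$ such that every affine function agrees with $\varphi$ on at most a fraction $\theta$ of the area of $P$.
Put $\lambda=(1-\theta)/120$.
For piecewise linear $F$, let $JF(x,c)$ be the right derivative minus the left derivative of $F(x,\cdot)$ at $c$.
Define
\begin{align*}
\Lambda_0(F)&=\frac1{2|P|}\int_P\bigl(JF(x,\eps\varphi(x))-JF(x,0)\bigr)\,dx+\frac1{16}\int_{Q\setminus P}JF(x,0)\,dx,\\
\Lambda(F)&=\Lambda_0(F)+\lambda\,\Pi(F(\cdot,0)).
\end{align*}
Then $\Lambda_0(f_\eps)=1$ and $\Lambda(f_\eps)=1+\lambda\eps$.

\medskip\noindent\textbf{Estimates for One Neuron.}
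Let $g=\sum_jc_j\sigma(w_j\cdot x+v_ju+b_j)$ have path norm $1$.
Collect the terms with $w_j=0$, $b_j=0$, and $c_j<0$, and write
\[
g=-m\sigma(u)-m'\sigma(-u)+h,\qquad m,m'\ge0 .
\]
Let $r=\sum|c_jv_j|$ and $r_0=\sum|c_j|(\|w_j\|_1+|b_j|)$, both sums running over the terms of $h$.
Then $m+m'+r+r_0=1$, and $g_0=g(\cdot,0)$ has path norm $r_0$.

Let the subscripts $\pm$ denote right and left derivatives in $u$.
Term by term, we see that $|h_+-h_-|\le r$ and $\sigma(h_+)+\sigma(-h_-)\le r$.
The jump $J\sigma(g)$ equals $0$, $g_+-g_-$, or $\sigma(g_+)+\sigma(-g_-)$ according as $g$ is negative, positive, or zero at the point.
It follows that
\begin{align*}
J\sigma(g)(x,c)&\le r+m\,\one[g(x,c)=0]\qquad(c>0),\\
-(m+m')\le J\sigma(g)(x,0)&\le r-(m+m')\,\one[g_0(x)>0].
\end{align*}
The lower bound holds for almost every $x$, because for almost every $x$ the only terms of $h$ with a jump at $(x,0)$ are positive multiples of $\sigma(\pm u)$.
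A negative jump at $(x,\eps\varphi(x))$, with $x\in P$, comes from terms of $h$ with $v_j\neq0$ whose planes contain that point.
Each such plane does so on at most a fraction $\theta$ of $P$.
So the mean of $-J\sigma(g)(x,\eps\varphi(x))$ over $P$ is at most $\theta r$.

Let $\beta$ be the fraction of $x\in P$ with $g(x,\eps\varphi(x))\ne0$, and let $\beta'=|\{x\in Q\setminus P:g_0(x)>0\}|$.
Since $|Q|=4$, the estimates above give
\begin{align}
\Lambda_0(\sigma(g))&\le1-r_0-\frac{m'}2-\frac r4-m\Bigl(\frac\beta2+\frac{\beta'}{16}\Bigr),\label{plus}\\
-\Lambda_0(\sigma(g))&\le\frac{(1+\theta)r}2+\frac{m+m'}4\le\frac{1+\theta}2 .\notag
\end{align}
By Lemma~\ref{annulus}, $\lambda|\Pi(\sigma(g_0))|\le(1-\theta)r_0/4$.
In particular,
\begin{equation}\label{minus}
-\Lambda(\sigma(g))\le(3+\theta)/4<1 .
\end{equation}

\medskip\noindent\textbf{Nearly Extremal Neurons.}
Put $M'=M-\lambda/2$.
We claim that, for all small $\eps$, every $g$ of path norm $1$ satisfies $\Lambda(\sigma(g))\le1-\eps M'$.
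Suppose this fails along a sequence $\eps\to0$.
By \eqref{plus}, the corresponding networks satisfy
\[
\frac{3r_0}4+\frac{m'}2+\frac r4+m\Bigl(\frac\beta2+\frac{\beta'}{16}\Bigr)<\eps M' .
\]
Thus $r_0=O(\eps)$, $m\to1$, and $r,\beta,\beta'\to0$.
The functions $g_0/\eps$ have bounded path norm, so along a subsequence they converge uniformly to some $H$.

If $x\in P$ and $g(x,\eps\varphi(x))=0$, then $h(x,\eps\varphi(x))=m\eps\varphi(x)$.
Since $h$ is $r$-Lipschitz in $u$, this gives $|g_0(x)/\eps-\varphi(x)|\le6(1-m+r)$.
As $\beta,\beta'\to0$, we conclude that $\sigma(g_0/\eps)\to\varphi$ in measure, and so $\sigma(H)=\varphi$.
This has two consequences.
First, $\liminf r_0/\eps\ge M$ along the subsequence.
Second, $H\ge1$ on $U\cup\{0\}$, so eventually $g_0>0$ there and $\Pi(\sigma(g_0))=\Pi(g_0)=0$.
Then \eqref{plus} gives $\Lambda(\sigma(g))\le1-r_0<1-\eps M'$ for small $\eps$, a contradiction.

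\medskip\noindent\textbf{Conclusion.}
By the claim and \eqref{minus}, for small $\eps$ we have $|\Lambda(\sigma(g))|\le1-\eps M'$ for every $g$ of path norm $1$.
Any finite representation of $f_\eps$ can be rescaled to the form $\sum_id_i\sigma(g_i)$ with every $g_i$ of path norm $1$.
Applying $\Lambda$ to it shows that
\[
C_2(f_\eps)\ge\frac{1+\lambda\eps}{1-\eps M'}=1+\eps\Bigl(M+\frac\lambda2\Bigr)+O(\eps^2).
\]
For small $\eps$ this exceeds the bound \eqref{upper}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, International Conference on Learning Representations, 2018.
\bibitem{Besicovitch} A. S. Besicovitch, \emph{On Kakeya's problem and a similar one}, Math. Z. \textbf{27} (1928), 312--320.
\bibitem{Brunck} F. Brunck, C. Hertrich, K. Rue{\ss}, J. Stade, and A. Yehudayoff, \emph{Two ReLU layers is all you need}, arXiv:2610.28587, 2026.
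\bibitem{Davies} R. O. Davies, \emph{On accessibility of plane sets and differentiation of functions of two real variables}, Proc. Cambridge Philos. Soc. \textbf{48} (1952), 215--232.
\bibitem{EW} W. E and S. Wojtowytsch, \emph{On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics}, arXiv:2007.15623, 2020.
\bibitem{Falconer} K. J. Falconer, \emph{Sets with prescribed projections and Nikodym sets}, Proc. London Math. Soc. (3) \textbf{53} (1986), 48--64.
\bibitem{Jin} P. Jin, \emph{Two-hidden-layer ReLU neural networks and finite elements}, arXiv:2403.05809, 2024.
\bibitem{Keich} U. Keich, \emph{On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$}, Bull. London Math. Soc. \textbf{31} (1999), 213--221.
\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.
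\bibitem{McCarty} S. McCarty, \emph{Piecewise linear functions representable with infinite width shallow ReLU neural networks}, arXiv:2307.14373, 2023.
\bibitem{MB} A. Mukherjee and A. Basu, \emph{Lower bounds over Boolean inputs for deep neural networks with ReLU gates}, arXiv:1711.03073, 2017.
\bibitem{Ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro, \emph{A function space view of bounded norm infinite width ReLU nets: The multivariate case}, arXiv:1910.01635, 2019.
\bibitem{SRV} I. Safran, D. Reichman, and P. Valiant, \emph{How many neurons does it take to approximate the maximum?}, Proceedings of the ACM--SIAM Symposium on Discrete Algorithms, 2024.
\end{thebibliography}
\end{document}
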